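# A Short Proof of Fixed-Time Convergence for Consensus-Based Nash Equilibrium Seeking in Strongly Monotone Games

Claude

*Autonomous unpublished manuscript*

Dear Editor,

This letter gives a short proof of the fixed-time Nash equilibrium (NE) seeking theorem of Sun, Liu, Ren, and Sun [1]. As in [1], the costs are $C^2$, the pseudo-gradient is strongly monotone with bounded Jacobian, and the graph is undirected and connected. We show that their algorithm converges in fixed time whenever its gains satisfy one explicit inequality, and that their hypotheses imply this inequality. We also obtain a settling-time bound that is smaller than theirs whenever theirs applies.

In consensus-based NE seeking [2], each player runs gradient play on an estimate of the action profile, which it forms by communicating with its neighbors. Fixed-time stability [3] requires exact convergence within a time that is bounded over all initial states. Fixed-time NE seeking dynamics were developed in [4]. In [1], this property was obtained for a consensus-based scheme with a seven-term estimator, under eight inequalities involving seven auxiliary parameters. The proof uses five lemmas and passes through a differential inequality with ten terms. It is the only proof of that theorem known to us.

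General tools for fixed-time interconnections have appeared since, including a composite Lyapunov method [5] and a small-gain theorem [6]. Both are stated for continuous vector fields, whereas the estimator of [1] contains a sign term. Both also take estimates of the coupling as hypotheses, and such estimates make up most of the proof in [1].

We keep the Lyapunov function of [1] and change the treatment of the coupling. Two velocities occur in the derivative: the one the players use, and the one they would use with exact information. The proof in [1] always expands about the second, which creates mixed terms that need further estimator terms to absorb them. We expand about *whichever velocity is larger*. Its norm then controls the dissipation, the motion that the estimator must track, and the local Lipschitz constant of the quadratic feedback. Only three coupling terms remain, and each is absorbed by one estimator term.

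This has two consequences. First, the theorem of [1] follows from a criterion with no auxiliary parameters, in which four of the seven estimator gains may be zero (Theorem 1 and Corollary 1). No lemma of [1] is assumed. Second, tracking the constants improves the settling-time bound (Proposition 1). This last computation is not needed for the theorem.

**Preliminaries:** There are $N\ge2$ players. Player $i$ has action $x_i\in\mathbb R$ and cost $J_i(x)$, where $x=[x_1,\dots,x_N]^T$. Write $G_i=\partial J_i/\partial x_i$ and $G=[G_1,\dots,G_N]^T$, and let $H$ be the Jacobian of $G$. Norms are Euclidean, $\mathrm{sig}^a(s)=|s|^a\mathrm{sign}(s)$, and scalar functions act on vectors entrywise. The assumptions are those of [1].

Assumption 1: The communication graph, with weights $a_{ij}=a_{ji}\ge0$ and Laplacian $\mathcal L$, is connected.

Assumption 2: Every $J_i$ is of class $C^2$.

Assumption 3: For some $m>0$, $(z-w)^T(G(z)-G(w))\ge m\|z-w\|^2$ for all $z,w\in\mathbb R^N$.

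Assumption 4: $H$ is bounded on $\mathbb R^N$.

Let $h=\sup_x\|H(x)\|$, and let $l$ be a common Lipschitz constant of the $G_i$. These are $\bar H$ and $\bar l$ in [1].

Remark 1: Assumption 3 gives $v^THv\ge m\|v\|^2$, so $m\le H_{ii}\le\min\{h,l\}$. In particular, $J_i$ is convex in $x_i$, and the NEs are exactly the zeros of $G$. A continuous strongly monotone map of $\mathbb R^N$ has exactly one zero [7, Theorem 2.3.3], which we call $x^*$. Assumption 3 also gives $\|G(x)\|\ge m\|x-x^*\|$.

Remark 2: The matrix $Q=\mathcal L\otimes I_N+\mathrm{diag}\{a_{11},a_{12},\dots,a_{NN}\}$ is positive definite, as is well known. Indeed,
$$e^TQe=\tfrac12\sum_{i,k,j}a_{ik}(e_{ij}-e_{kj})^2+\sum_{i,j}a_{ij}e_{ij}^2 .$$
If this vanishes, then $e_{ij}$ does not depend on $i$ and is zero when $i$ is a neighbor of $j$, so $e=0$.

Let $\lambda$ and $\Lambda$ be the smallest and largest eigenvalues of $Q$, and put $L=l/\lambda$.

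**Main results:** Let $y_i=[y_{i1},\dots,y_{iN}]^T$ be player $i$'s estimate of $x$. The algorithm of [1] is
$$\dot x_i=-\varphi(G_i(y_i)),\qquad \dot y_{ij}=-\psi(\xi_{ij}),\tag{1}$$
where $\xi_{ij}=\sum_k a_{ik}(y_{ij}-y_{kj})+a_{ij}(y_{ij}-x_j)$ and
$$\begin{aligned}
\varphi(s)&=\eta_1\mathrm{sig}^2(s)+\eta_2\mathrm{sig}^{1/2}(s),\\
\psi(s)&=c_1s^3+c_2\mathrm{sign}(s)+c_3s+c_4\mathrm{sig}^2(s)+c_5\mathrm{sig}^{1/2}(s)+c_6\mathrm{sig}^{1/3}(s)+c_7\mathrm{sig}^{5/3}(s).
\end{aligned}$$
In stacked form, $\xi=Qe$ with $e=y-\mathbf 1_N\otimes x$.

Solutions are understood in the sense of Filippov. Since the right-hand side is measurable and locally bounded, they exist from every initial state and can be continued as long as they stay bounded [8]. The value assigned to $\mathrm{sign}(0)$ plays no role below, because it is always multiplied by zero. We call an equilibrium *fixed-time stable* if it is Lyapunov stable and there is a $T<\infty$ such that every solution equals it for all $t\ge T$.

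Theorem 1: Let Assumptions 1–4 hold, with $\eta_1,\eta_2,c_1,c_2,c_3>0$ and $c_4,\dots,c_7\ge0$. Define
$$\sigma_1=3\Big(\frac{N^2\eta_1^2L^4h^4}{16c_1}\Big)^{1/3},\qquad \sigma_2=\frac{\sqrt N\eta_2^2Lh^2}{2c_2},\qquad \sigma_3=\frac N{4c_3},$$
and $\sigma=\sigma_1+\sigma_2+\sigma_3$. If
$$\mu:=m-\sigma>0,\tag{2}$$
then the equilibrium $(x^*,\mathbf 1_N\otimes x^*)$ of (1) is fixed-time stable.

Proof: Let $g=G(x)$ and $\hat g=[G_1(y_1),\dots,G_N(y_N)]^T$, and put
$$p=\varphi(g),\qquad u=\varphi(\hat g)=-\dot x,\qquad M=\max\{\|p\|,\|u\|\},\qquad r=\|\xi\|.$$
As in [1], take $V=V_1+V_2$ with $V_1=\sum_i\int_0^{g_i}\varphi(s)\,ds$ and $V_2=\frac12e^TQe$. This function is $C^1$. By Remarks 1 and 2, it is positive definite about the equilibrium and radially unbounded. For almost all $t$,
$$\dot V=-p^THu+\xi^T(\mathbf 1_N\otimes u)-\xi^T\psi(\xi).\tag{3}$$

*Step 1: Three coupling terms.* We have
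$$p^THu=p^THp+p^TH(u-p)=u^THu+(p-u)^THu .$$
The expansion about the longer of $p$ and $u$ gives $p^THu\ge mM^2-hM\|p-u\|$.

All entries of $g$ and $\hat g$ lie in the interval $\{s:\eta_1s^2\le M\}$, on which $\eta_1\mathrm{sig}^2$ has slope at most $2\sqrt{\eta_1M}$. If $\alpha=\mathrm{sig}^{1/2}(g_i)$ and $\beta=\mathrm{sig}^{1/2}(\hat g_i)$, then
$$|g_i-\hat g_i|=\Big|\int_\beta^\alpha2|s|\,ds\Big|\ge\tfrac12(\alpha-\beta)^2,$$
because among intervals of a given length the one centered at $0$ gives the smallest integral. (This standard bound also appears in [1, Lemma 5].) Since $\|g-\hat g\|\le l\|e\|\le Lr$, and hence $\sum_i|g_i-\hat g_i|\le\sqrt NLr$, we obtain
$$\|p-u\|\le2\sqrt{\eta_1M}\,Lr+\eta_2(2\sqrt NLr)^{1/2}.$$

The second term of (3) is at most $\sqrt N\,rM$. Every term of $s\psi(s)$ is nonnegative and $\xi$ has $N^2$ entries, so
$$\xi^T\psi(\xi)\ge D:=c_1N^{-2}r^4+c_2r+c_3r^2 .$$
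Therefore
$$\dot V\le-mM^2-D+R_1+R_2+R_3,\tag{4}$$
where
$$R_1=2hL\sqrt{\eta_1}\,rM^{3/2},\qquad R_2=h\eta_2(2\sqrt NLr)^{1/2}M,\qquad R_3=\sqrt N\,rM .$$

*Step 2: One estimator term for each.* For $0<\theta\le1$, the arithmetic–geometric mean (AM–GM) inequality gives
$$R_1\le\theta\frac{c_1r^4}{N^2}+\frac{\sigma_1M^2}{\theta^{1/3}},\qquad R_2\le\theta c_2r+\frac{\sigma_2M^2}{\theta},\qquad R_3\le\theta c_3r^2+\frac{\sigma_3M^2}{\theta}.$$
For the first bound, split its last term into three equal parts. Adding, we have for all numbers $r,M\ge0$
$$R_1+R_2+R_3\le\theta D+\sigma M^2/\theta.\tag{5}$$
In (4), the choice $\theta=1$ gives $\dot V\le-\mu M^2$, and the choice $\theta=\sigma/m$ gives $\dot V\le-\mu D/m$. Thus
$$\dot V\le-\mu S^2,\qquad S:=\max\{M,\sqrt{D/m}\}.\tag{6}$$
In particular, the equilibrium is Lyapunov stable, and all solutions are bounded and exist for all $t\ge0$.

*Step 3: Integration.* From $|p_i|\le S$ we get $|g_i|\le\min\{(S/\eta_1)^{1/2},(S/\eta_2)^2\}$. From $D\le mS^2$ we get that $r$ is at most a constant multiple of each of $S^{1/2}$, $S^2$, and $S$. Since $V_1\le\sum_i|p_i||g_i|$ and $V_2\le r^2/(2\lambda)$, there are constants $K_1,K_2>0$, independent of the state, with
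$$V\le\min\{K_1S^{3/2},\,K_2S^3\}.\tag{7}$$
Hence $\dot V\le-\mu\max\{(V/K_1)^{4/3},(V/K_2)^{2/3}\}$, a two-power inequality of the kind introduced in [3]. Separating variables shows that $V$ vanishes no later than
$$\frac1\mu\int_0^\infty\frac{dv}{\max\{(v/K_1)^{4/3},(v/K_2)^{2/3}\}}=\frac{6(K_1^2K_2)^{1/3}}{\mu},\tag{8}$$
where the integral is evaluated by splitting it at $v=K_1^2/K_2$. By (6), $V$ then remains zero. ∎

The theorem of [1] assumes eight inequalities. Five of them, written there as $\alpha_1,\alpha_2,\alpha_3\ge0$, $b_1>0$, and $b_3\ge0$, are (9)–(11) below. The other three are lower bounds on $c_4,c_5,c_7$ and can be dropped. The next statement therefore contains [1, Theorem 1].

Corollary 1: Let Assumptions 1–4 hold, with $\eta_1,\eta_2>0$ and $c_4,\dots,c_7\ge0$. Suppose that some $\nu_1,\dots,\nu_5,\epsilon_1,\epsilon_2>0$ satisfy
$$\frac{c_1\lambda^4}{N^2}\ge\frac{\eta_1l^2h}{2\nu_1}+\frac{\eta_1lh}{2\nu_3\nu_4},\qquad c_2\lambda\ge\frac{(2\sqrt Nl)^{1/2}\eta_2h}{2\nu_2},\qquad c_3\lambda^2\ge\frac{\sqrt N\Lambda}{2\epsilon_1},\tag{9}$$
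$$b_1:=\frac{\eta_1^2\nu_5m}{N}-\frac{\epsilon_2}2\eta_1\sqrt N\Lambda l-\frac{\nu_4}{2\nu_3}\eta_1lh>0,\tag{10}$$
$$(1-\nu_5)m\ge\frac{\epsilon_1}2\sqrt N\Lambda+\frac{\nu_1}2\eta_1l^2h+\frac{\nu_2}2(2\sqrt Nl)^{1/2}\eta_2h+\nu_3\eta_1lh.\tag{11}$$
Then $\mu>\nu_5m/2$, so (1) reaches the NE in fixed time.

Proof: By (9), AM–GM, and (10),
$$\sigma_1\le3\Big[\Big(\frac{\nu_3\eta_1lh}2\Big)^2\frac{\nu_4lh}{2\nu_3\eta_1}\Big]^{1/3}\le\nu_3\eta_1lh+\frac{\nu_4lh}{2\nu_3\eta_1}<\nu_3\eta_1lh+\frac{\nu_5m}N .$$
By (9) and $\lambda\le\Lambda$, we also have $\sigma_2\le\frac{\nu_2}2(2\sqrt Nl)^{1/2}\eta_2h$ and $\sigma_3\le\frac{\epsilon_1}2\sqrt N\Lambda$. Adding and using (11) gives $\sigma<(1-\nu_5)m+\nu_5m/N\le m-\nu_5m/2$. ∎

Remark 3: The terms with gains $c_4,\dots,c_7$ are required by the estimates of [1] (see Remark 3 there). Theorem 1 shows that, under (2), they can be removed from the algorithm.

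The theorem of [1] is now proved. Its original proof also supplies the settling-time bound
$$T_{\max}=\frac3{\min\{\alpha_6,\beta_1\}}+\frac{3\cdot2^{1/3}}{\min\{\alpha_7,\beta_1N^{-1/3}\}},\qquad \beta_1=\min\Big\{\frac{b_1}{d_1},\frac{b_2}{d_2}\Big\}.$$
Here $\alpha_6,\alpha_7$ are positive constants whose values we do not need, and $b_2=\eta_2^2\nu_5m$. With $A=(\eta_1/3)^{1/3}$ and $B=(2\eta_2/3)^{2/3}N^{1/6}$, the remaining constants are
$$d_1=A^4+\tfrac13(A^2+B^2),\qquad d_2=B+\tfrac23(A^2+B^2).$$
The shorter argument recovers this bound as well.

Proposition 1: Under the hypotheses of Theorem 1, the settling time is at most
$$T^*=\frac{4N^{1/6}}{\mu\,\eta},\qquad \eta:=\eta_1^{1/3}\eta_2^{2/3}.$$
Under the hypotheses of [1, Theorem 1], $T^*<T_{\max}$.

Proof: We compute constants for (7). For $s\ge0$, put $X=\eta_1s^2$ and $Y=\eta_2s^{1/2}$, so that $\int_0^s\varphi=s(X+2Y)/3$. This is at most $\frac23\varphi(s)^3/\eta_2^2$. It is also at most $\frac49\varphi(s)^{3/2}/\sqrt{\eta_1}$, because $(X+Y)^{3/2}\ge X^{1/2}(X+\frac32Y)$. Summing over the players and using Hölder's inequality,
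$$V_1\le\min\Big\{\frac{4N^{1/4}S^{3/2}}{9\sqrt{\eta_1}},\ \frac{2S^3}{3\eta_2^2}\Big\}.$$

Next, evaluate $R_1,R_2,R_3$ with $S$ in place of $M$. By (5) with $\theta=1$, their sum is at most $2mS^2$. AM–GM then gives $R_1R_3\le m^2S^4$ and $R_2^2R_3\le\frac{32}{27}m^3S^6$. Since $m\le\min\{h,l\}$, these imply
$$V_2\le\frac{r^2}{2\lambda}\le\min\Big\{\frac{S^{3/2}}{4\sqrt{N\eta_1}},\ \frac{8S^3}{27N\eta_2^2}\Big\}.$$
As $N\ge2$, we may take $K_1=\frac35N^{1/4}\eta_1^{-1/2}$ and $K_2=\frac{22}{27}\eta_2^{-2}$. The first claim follows from (8), because $6^3\cdot\frac9{25}\cdot\frac{22}{27}=63.36<4^3$.

For the second claim, $A^2+B^2\ge2AB$ and AM–GM give $d_1^2\ge\frac83A^5B$ and $d_2^3\ge12A^2B^3$. With $b_1\le\eta_1^2\nu_5m/N$, this yields
$$\beta_1^5\le\frac{b_1^2b_2^3}{32A^7B^4}\le\Big(\frac32\nu_5m\eta\Big)^5(2N)^{-8/3}\le\Big(\frac34\nu_5m\eta\Big)^5.$$
By Corollary 1, $\beta_1<\frac32\mu\eta$. Therefore
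$$T_{\max}\ge\frac{3\big(1+(2N)^{1/3}\big)}{\beta_1}\ge\frac{6N^{1/6}}{\beta_1}>T^*.\qquad∎$$

**Numerical example:** We evaluate the bounds for the three-player energy consumption game of [1]; no simulation is involved. In that game $H=0.201I_3+0.001\mathbf 1_3\mathbf 1_3^T$, so we may take $m=0.201$, $h=0.204$, and $l=0.2021$. Assume unit edge weights. Then $\lambda=2-\sqrt3$ for the path and $\lambda=2-\sqrt2$ for the triangle. For either graph, the gains $\eta_1=2$ and $\eta_2=1.5$ give
$$\sigma\le0.325\,c_1^{-1/3}+0.062\,c_2^{-1}+0.75\,c_3^{-1}.$$
The values $(c_1,c_2,c_3)=(3700,1000,4600)$ used in [1] give $\mu>0.179$ and $T^*<16.3$ s. With the value $\nu_5=0.387$ chosen there, $\beta_1<0.08$ and $T_{\max}>100$ s. The much smaller gains $(c_1,c_2,c_3)=(125,3,50)$, with $c_4=\dots=c_7=0$, still give $\mu>0.1$ and $T^*<30$ s.

**Conclusion:** Expanding about the larger of the two velocities reduces the fixed-time theorem of [1] to three coupling terms and the single gain condition (2). Under the same assumptions on the game and the graph, cubic, sign, and linear estimator terms suffice, and the settling-time bound improves. Condition (2) is sufficient, and we do not claim that it is necessary.
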